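# A Nearly Linear Input Lower Bound for Local Memoryless Adaptation of Kinematic Motion Planners to Second-Order Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sawant and Tayebi adapt kinematic motion planners to a double integrator by a feedback that works for a whole class of planners without retuning. Its input grows linearly with the Jacobian of the planner. We prove that this exponent is optimal. We consider continuous memoryless controllers that may know the workspace, but whose only information about the planner and its target is the planner in an arbitrarily small neighborhood of the robot. The workspace is compact, has dimension at least two, and admits a bounded gradient planner. Suppose that such a controller makes the target almost globally asymptotically stable for every planner in the class. Then, on planners with a fixed speed bound and Jacobian norm at most $L$, its worst-case input is at least $L^{1-o(1)}$. The bound already holds in an arbitrarily small ball and at arbitrarily low robot speeds. In particular, such a controller cannot saturate at a level independent of the planner. Nor can it be a continuous function of the state and the value of the planner alone.

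## I. Introduction

Feedback motion planning is often carried out for a robot whose velocity can be commanded directly. The result is a kinematic planner: a vector field $v_d$ that avoids the obstacles and leads almost every initial position to a target. Negative gradients of navigation functions [2] are the standard example. A robot with inertia commands its acceleration, so a second controller must turn $v_d$ into an input.

In [1], Sawant and Tayebi give two such controllers. Both are memoryless, both read the planner only at the position of the robot, and neither has to be tuned to the planner. The dynamic damping feedback (DDF) uses the value of $v_d$ and is proved to work for gradient planners. The velocity tracking feedback (VTF) also covers nongradient planners, at the price of a term $M_d(x)v$, where $M_d$ is the Jacobian of $v_d$. Input saturation is left open in [1].

In [3], Kvalheim makes the graph of a vector field an exponentially stable invariant manifold of a second-order system, by a coordinate-free version of a construction of Koditschek. For that goal the Jacobian term is forced, since the acceleration on the graph must equal $M_dv_d$. Navigation asks for much less. The robot may slow down and may leave the integral curves of the planner, provided that it arrives.

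The reference governors of [4], [5] need no Jacobian. They add a virtual state and evaluate the planner there. One stated advantage of [1] is that this state is not required.

We ask how small the input can be without such a state, and we know of no earlier lower bound for this question. The results below hold in dimension $n\ge2$, in a compact workspace that admits a bounded gradient planner.

1. Take any continuous feedback that brings the robot to rest at a radial sink, and any $p<1$. For every large $L$, we alter a given gradient planner inside a small ball, keeping its Jacobian there below $L$. The new planner satisfies the hypotheses of [1] for the VTF. Yet an open set of initial states never leaves the ball, under any controller that uses the given feedback where the planner is radial and inputs at most $L^p$ in the ball (Theorem 1).
2. Consider continuous memoryless controllers that see the planner, and hence the target, only locally. Any such controller that succeeds for all planners needs inputs $L^{1-o(1)}$. The VTF needs $O(L)$, so the optimal exponent is one (Theorem 2).
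3. No such controller has a planner-independent saturation level or is a continuous function of $(x,v,v_d(x))$ (Corollary 1). Thus the guarantee of the DDF cannot be extended to the planners covered by the VTF, whatever continuous law of these variables replaces it.

The altered planner imitates a sink everywhere near a false target, except on thin strips through which its own trajectories escape. The strips zigzag at several scales, so a fast robot spends almost no time in them. They are also separated by gaps, in which the controller sees the sink and accelerates.

Several ingredients are classical. The zigzags are modeled on Takagi's function [6]. Excluding spurious extrema through the Laplacian is the idea behind harmonic potentials [7], and the exponential weights are of the kind used in Hopf's boundary lemma. We also use Kurzweil's converse Lyapunov theorem [8].

Sections II and III fix the notation and the problem. Section IV gives the construction and the lower bound, Section V applies them, and Section VI concludes. The proofs are in the Appendix.

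## II. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Delta$ for the Laplacian. The closed ball of radius $r$ about the origin of $\mathbb R^n$ is $\mathcal B_r$. The first two coordinate vectors are $e_1,e_2$.

Differential equations with continuous right-hand sides may have several solutions, and asymptotic stability refers to all of them. An equilibrium is *almost globally asymptotically stable* if it is asymptotically stable and its basin has full Lebesgue measure.

A point $x$ is *chain recurrent* for a semiflow $\Phi_t$ if, for all $\varepsilon,T>0$, one can return to $x$ by a nonempty finite sequence of orbit segments, each of duration at least $T$ and each followed by a jump shorter than $\varepsilon$.

**Fact 1** (Kurzweil [8]). If the origin is asymptotically stable for a continuous vector field, then near the origin there is a smooth positive definite function whose derivative along the field is negative definite.

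## III. Problem statement

The robot obeys
$$\dot x=v,\qquad \dot v=u. \tag{1}$$
Let $\mathcal X\subset\mathbb R^n$ be the open set of collision-free positions, and let $d>0$ be the clearance on $\mathcal X$. Let $\mathcal X_u$ be the interior of the set of positions that have a unique closest obstacle point.

**Assumption 1.** We have $n\ge2$, the workspace is compact, and $\mathcal X$ is connected. As in [1, Assumption 1], the obstacle boundaries are $C^2$, and closest points are unique wherever the clearance is small.

The planners $v_d:\mathcal X\to\mathbb R^n$ of [1] have the following properties.

- **P1.** There are $\mu,\delta_d>0$ such that $\nabla d\cdot v_d\ge\mu$ wherever $d\le\delta_d$.
- **P2.** The zeros of $v_d$ are the target $x_d$ and a finite set $\mathcal E$.
- **P3.** The field $v_d$ is $C^1$, with Jacobian $M_d$.
- **P4.** The matrix $M_d(x_d)$ is Hurwitz. At each point of $\mathcal E$, $M_d$ has an eigenvalue with positive real part.
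- **P5.** All zeros lie in $\mathcal X_u$.

Let $\mathscr P$ be the class of bounded planners that satisfy P1–P5 and whose only chain recurrent points are zeros. This is the class of [1, Problem 2]. Membership will be checked by a standard criterion; compare [9, Fact 2].

**Lemma 1.** Let $v_d$ be bounded and satisfy P1–P5. If some $f\in C^1(\mathcal X)$ has $\nabla f\cdot v_d<0$ wherever $v_d\ne0$, then $v_d\in\mathscr P$.

*Proof.* See Appendix A. ∎

The DDF and the VTF are, respectively,
$$u=v_d(x)-k_d\beta(d(x))v, \tag{2}$$
$$u=-k_d\beta(d(x))\big(v-v_d(x)\big)+M_d(x)v. \tag{3}$$
Here $k_d>0$, and $\beta$ is a positive $C^1$ function with $\beta(s)=1/s$ for small $s$ and $\beta(s)=1$ for large $s$. By [1, Theorem 2], the law (3) makes $(x_d,0)$ almost globally asymptotically stable for every $v_d\in\mathscr P$. By [1, Theorem 1], the law (2) does so for gradients of navigation functions satisfying P1–P5.

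**Definition 1.** A *local rule* $U$ assigns to each $v_d\in\mathscr P$ a continuous feedback $U[v_d]:\mathcal X\times\mathbb R^n\to\mathbb R^n$ such that
$$U[v_d](x,\cdot)=U[v_d'](x,\cdot)\quad\text{whenever } v_d=v_d' \text{ near } x.$$
The rule is *successful* if, for every $v_d\in\mathscr P$, the feedback $U[v_d]$ makes the target state of $v_d$ almost globally asymptotically stable for (1).

**Remark 1.** Both (2) and (3) are local rules, and (3) is successful. A local rule may use the full map of the workspace. It may also schedule its gains on all available derivatives of the planner at $x$. We impose no tracking accuracy and no convergence rate.

**Assumption 2.** There is a bounded planner $v^0=-\nabla\varphi$, with $\varphi\in C^2(\mathcal X)$, that satisfies P1–P5.

Examples are given in [1, Section V-A]. From now on, $x_d$ is the target of $v^0$ and $\bar D=\sup|v^0|$.

Fix any speed $\bar v>0$ and any closed ball $B\subset\mathcal X_u$ that contains no zero of $v^0$. Such balls exist by P5. Choose coordinates so that $B=\mathcal B_R$. Let $\mathscr P_L$ consist of the planners $v_d\in\mathscr P$ such that
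$$v_d=v^0\text{ outside }B,\qquad |v_d|\le\bar D,\qquad \|M_d\|\le L\text{ on }B.$$
All of them have the target $x_d\notin B$.

**Problem 1.** Determine how slowly the worst-case input
$$\mathcal A_U(L)=\sup\big\{|U[v_d](x,v)| : v_d\in\mathscr P_L,\ x\in B,\ |v|\le\bar v\big\}$$
of a successful local rule can grow with $L$.

## IV. Input lower bound

### A. Strips that cannot be followed at speed

Fix an integer $J\ge1$, a segment $[a,b]$, and a unit vector $e$ orthogonal to $b-a$. For an integer $k\ge2$ and $0\le j\le J$, define
$$\Gamma_j(s)=a+s(b-a)+e\sum_{i=1}^{j}(3k)^{-i}\operatorname{dist}(k^is,\mathbb Z),\qquad s\in[0,1].$$
Put $\epsilon=k^{-J-1}$. The image of $\Gamma_J$ is the *needle* over $[a,b]$. It joins $a$ to $b$. Its closed $2\epsilon$-neighborhood is the *strip* over $[a,b]$, and lies within $2/k$ of the segment.

**Lemma 2.** There are $\theta\in(0,1/2]$ and $C>0$, independent of $k$, with the following property. If $v_0\ne0$ and a $C^1$ curve satisfies $|\dot x-v_0|\le\theta|v_0|$ on a time interval, then during that interval it spends time at most $Ck^{-J}/|v_0|$ in the strip.

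*Proof.* See Appendix B. ∎

### B. A planner that imitates a sink

Since $\nabla\varphi(0)\ne0$, there is a point $y_*$ with $|y_*|<R/2$ and $\varphi(y_*)<\varphi(0)$. Fix $r>0$ so small that
$$2r\le\bar D,\qquad \min_{\mathcal B_{2r}}\varphi>\varphi(y_*).$$
In particular, $2r<|y_*|$. For $0<\ell\le r/4$, define
$$a_1=\ell e_1,\qquad b_i=a_i+\ell e_2,\qquad a_{i+1}=\Big(1-\frac{\ell}{4r}\Big)b_i. \tag{4}$$
The second coordinate of $b_i$ tends to $4r$, so there is a first index $m$ with $|b_m|>3r/2$. It satisfies $|b_m|\le7r/4$.

Place needles over $[0,a_1]$ and over $[a_i,b_i]$ for $1\le i\le m$. Let $Z$ be the union of their strips. The sets
$$[0,a_1]\cup[a_1,b_1],\quad [a_2,b_2],\quad\dots,\quad[a_m,b_m]$$
are pairwise disjoint. Indeed, the $a_i$ have distinct first coordinates, and they have positive second coordinates for $i\ge2$.

Hence, for large $k$, the set $Z$ is a union of $m$ compact *clusters*. Each cluster has diameter at most $2\ell$, and their mutual distances are at least some $h>0$ independent of $k$.

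The field $-x$ carries $b_i$ to $a_{i+1}$. This lets a planner pass from each cluster to the next without being altered in the gap.

**Lemma 3.** There is $C_1$, independent of $k$, such that for every large $k$ some $v_d\in\mathscr P_{C_1k^{J+1}}$ satisfies $v_d(x)=-x$ on $\mathcal B_r\setminus Z$.

*Proof.* See Appendix C. ∎

### C. Trapping and the optimal exponent

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $F$ be continuous on a neighborhood $\mathcal D$ of $(0,0)$, and suppose that $(0,0)$ is asymptotically stable for (1) with $u=F(x,v)$.

Then there is a neighborhood $\mathcal U$ of $(0,0)$ such that, for every $p\in[0,1)$ and every sufficiently large $L$, some $v_d\in\mathscr P_L$ has the following property. Let $u$ be any continuous feedback such that

1. $u(x,v)=F(x,v)$ whenever $(x,v)\in\mathcal D$ and $v_d(y)=-y$ for all $y$ near $x$;
2. $|u(x,v)|\le L^p$ whenever $x\in B$ and $|v|\le\bar v$.

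Then every solution of (1) that starts in $\mathcal U$ has $x(t)\in B$ for all $t\ge0$.

*Proof.* See Appendix D. ∎

A successful local rule must supply such an $F$, because the center of $B$ could have been the target.

**Theorem 2.** Let Assumptions 1 and 2 hold.

1. For every successful local rule $U$ and every $p<1$, we have $\mathcal A_U(L)>L^p$ for all sufficiently large $L$.
2. The VTF (3) is a successful local rule with $\mathcal A_U(L)\le\bar vL+O(1)$.

*Proof.* See Appendix E. ∎

## V. Examples and scope

### A. Controllers that are excluded

**Corollary 1.** Under Assumptions 1 and 2, no successful local rule has any of the following properties:

1. $|U[v_d]|\le A$ on $B\times\mathcal B_{\bar v}$, with $A$ independent of $v_d$;
2. $U[v_d](x,v)=G(x,v,v_d(x))$ for a continuous map $G$;
3. $|U[v_d](x,v)|\le A(1+\|M_d(x)\|)^p$ on $B\times\mathcal B_{\bar v}$, with $A$ and $p<1$ independent of $v_d$.

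*Proof.* In the first two cases $\mathcal A_U$ is bounded. In the third it is $O(1+L^p)$. Both contradict Theorem 2. ∎

For example, saturate (3) at any positive level, with any gain $k_d$. For the field $-x$, the saturation is inactive near $(0,0)$, and $z=v+x$ satisfies
$$\dot z=-k_d\beta z,\qquad \dot x=-x+z.$$
The origin is therefore asymptotically stable, and Theorem 1 gives a planner for which the robot is trapped in $B$.

The trapped states include states at rest, and $B$ has positive clearance. The failure is thus distinct from the familiar inability of a saturated robot to brake near a wall.

### B. Role of the hypotheses

*Locality is needed.* A controller that is told $L$ can apply (3) to the slower planner $v_d/(1+L)\in\mathscr P$. Its input on $B\times\mathcal B_{\bar v}$ is then bounded independently of $L$.

*Nongradient planners are needed.* On gradient planners, the DDF succeeds with such a bounded input.

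*Some restriction on knowledge of the target is needed.* A controller that knows both the map and $x_d$ can discard $v_d$ and apply (3) to $v^0$. Theorem 1 still covers controllers that know $x_d$, provided that they come to rest at the radial sink.

Controllers with an internal state, such as those of [4], [5], are outside Definition 1.

## VI. Conclusion

Among continuous memoryless controllers that see the planner only locally and must work for all of $\mathscr P$, the VTF has the optimal growth exponent in the planner's Jacobian. A saturated design for the same class must therefore give up one of these features, for instance by adding a state or by tuning to the planner.

The planners constructed here are adversarial. They are very slow along the needles and may have additional unstable equilibria. Nothing is claimed about the particular planners simulated in [1]. We also leave open whether the factor $L^{o(1)}$ between the two bounds can be removed.

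## Appendix

### A. Proof of Lemma 1

Let $\Phi_t$ be the semiflow of $v_d$, and suppose that $v_d(x)\ne0$. Choose $c$ strictly between $f(\Phi_1(x))$ and $f(x)$, different from the values of $f$ at the zeros. Choose $0<\delta<\min\{d(x),\delta_d\}$.

The compact set $\mathcal T=\{d\ge\delta,\ f\le c\}$ contains $\Phi_1(x)$ but not $x$. By P1 and the decrease of $f$, each $\Phi_t$ with $t>0$ maps $\mathcal T$ into its interior. Hence $\Phi_t(\mathcal T)\subset\Phi_1(\mathcal T)$ for $t\ge1$, and $\Phi_1(\mathcal T)$ is a compact subset of that interior.

A chain from $x$ with durations at least $2$ and sufficiently small jumps therefore remains in $\mathcal T$ after its first step. It cannot return to $x$. ∎

### B. Proof of Lemma 2

Divide $[0,1]$ into $2k^j$ equal intervals. Their images under $\Gamma_j$ are segments, which we call the *pieces of level $j$*. For $j<J$, each piece has $k$ children at level $j+1$.

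A piece of level $j$ has direction $b-a+se$, where
$$s=\pm3^{-1}\pm\dots\pm3^{-j},$$
and $s=0$ when $j=0$. In lowest terms, $s$ has denominator $3^j$. Pieces of different levels are therefore never parallel. All directions belong to a finite set independent of $k$.

Call a level *transversal* if the component of $v_0$ orthogonal to each of its pieces has norm at least $2\theta|v_0|$. Choose $\theta\in(0,1/2]$ so small that, for every $v_0\ne0$, at most one level is not transversal.

The *tube* of a piece of level $j$ is its closed $\varrho_j$-neighborhood, where $\varrho_j=2k^{-j-1}$. We have $|\Gamma_{j+1}-\Gamma_j|\le\varrho_j/2$ and $\varrho_{j+1}\le\varrho_j/2$. Thus each tube contains the tubes of its children. The strip is the union of the tubes of level $J$.

Consider a piece of a transversal level $j$. Let $\nu$ be the normalized component of $v_0$ orthogonal to it. Then $\nu\cdot\dot x\ge\theta|v_0|$, while $\nu\cdot x$ varies by at most $2\varrho_j$ on the tube. All visits to the tube therefore lie in a time interval of length at most
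$$\frac{2\varrho_j}{\theta|v_0|}. \tag{5}$$
During this interval the curve travels at most $3\varrho_j/\theta$.

If $j<J$, the children project onto nonoverlapping intervals of length $|b-a|\varrho_j/4$ on the line through $a$ and $b$. Hence the curve meets the tubes of at most $C'$ children, where $C'\ge1$ depends only on $\theta$ and $|b-a|$. At a nontransversal level we use the trivial bound of $k$ children.

If level $J$ is transversal, the curve meets at most $2(C')^Jk$ tubes of level $J$. By (5), it spends time $O(k^{-J-1}/|v_0|)$ in each.

Otherwise all earlier levels are transversal, and it meets at most $2(C')^J$ tubes of level $J$. These have diameter $O(k^{-J})$, and $v_0\cdot\dot x\ge|v_0|^2/2$. The time spent in each is then $O(k^{-J}/|v_0|)$.

Both cases give the claimed bound. ∎

### C. Proof of Lemma 3

Let $Q$ be the union of the open $\epsilon$-neighborhoods of the needles and the shell $\{3r/2<|x|<R/2\}$. For large $k$, we have $Q\subset\{|x|<R/2\}$. The shell is connected and contains $b_m$ and $y_*$. The compact set
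$$\mathcal K=\mathcal B_{3r/2}\setminus Q$$
does not contain the origin.

We construct a function $g$ that will increase along the planner.

#### 1) A chain of bumps

We first find functions $\rho_0,\dots,\rho_N$ and points $y_0,\dots,y_N=y_*$ with these properties:

- **(a)** The set $\{\rho_i\ge0\}$ is compact and lies in $\{|x|<R/2\}$. The function $\rho_i$ is smooth near this set, and $y_i$ is its only critical point there.
- **(b)** For $i\ge1$, we have $y_{i-1}\ne y_i$ and $\rho_i(y_{i-1})>0$.
- **(c)** $x\cdot\nabla\rho_i\le0$ on $\{\rho_i>0\}\setminus Q$.

Start with $\rho_0=4r^2-|x|^2$ and $y_0=0$. Two kinds of step extend the chain.

The first uses $\rho=s^2-|x-y|^2$, where the closed ball of radius $s$ about $y$ lies in $Q$ and has the previous point in its interior. Condition (c) is then vacuous. Finitely many such steps move the current point along any path in $Q$.

The second moves the point from $b=b_i$ to $a=a_{i+1}$. By (4), these points lie on one ray and $0<|a|<|b|$. Choose a smooth function $q$ on $(0,\infty)$ such that

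- $q'>0$ on $(0,|a|)$ and $q'<0$ on $(|a|,\infty)$;
- $q>0$ exactly on $(|a|-\epsilon/2,\ |b|+\epsilon/2)$.

Put
$$\rho(x)=q(|x|)-\Lambda\left|\frac{x}{|x|}-\frac{b}{|b|}\right|^2,$$
and regard $\rho$ as negative at the origin.

For large $\Lambda$, the set $\{\rho\ge0\}$ lies within $\epsilon$ of $[a,b]$, and its only critical point is $a$. Also $\rho(b)>0$. The part of this set with $|x|\le|a|$ lies in the open $\epsilon$-ball about $a$, hence in $Q$. On the remaining part,
$$x\cdot\nabla\rho=|x|q'(|x|)<0.$$
Thus (a)–(c) hold.

Using these steps, follow the needles from $0$ to $b_1$, cross to $a_2$, and continue in the same way to $b_m$. Then move through the shell to $y_*$.

Finally, put $\rho_{N+1}=c_*-\varphi$, where
$$\varphi(y_*)<c_*<\min_{\mathcal B_{2r}}\varphi.$$
This function is positive at $y_N$, is negative on $\mathcal B_{2r}$, and has no critical point in $B$.

#### 2) A strictly subharmonic sum

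Put $W_{N+1}=\emptyset$. By (b), we can choose small open balls $W_i\subset B$ about $y_i$, for $0\le i\le N$, such that
$$\overline{W_i}\subset\{\rho_{i+1}>0\}\setminus W_{i+1}.$$
Define $\psi_i=e^{-\lambda/\rho_i}$ where $\rho_i>0$, and $\psi_i=0$ elsewhere. These functions are $C^2$, and where $\rho_i>0$,
$$\Delta\psi_i=\lambda\psi_i\rho_i^{-4}\big[(\lambda-2\rho_i)|\nabla\rho_i|^2+\rho_i^2\Delta\rho_i\big].$$

The gradient of $\rho_i$ is bounded away from zero on $(B\cap\{\rho_i\ge0\})\setminus W_i$. For large $\lambda$, it follows that $\Delta\psi_i\ge0$ on $B\setminus W_i$, strictly where $\rho_i>0$. For large $\lambda$ we also have $\Delta e^{-\lambda\varphi}>0$ on $B$. Fix such a $\lambda$ and set
$$g=e^{-\lambda\varphi}+\sum_{i=0}^{N+1}c_i\psi_i.$$

We choose the positive coefficients in order. Since $-x\cdot\nabla\psi_0>0$ on $\mathcal K$, a large $c_0$ gives
$$-x\cdot\nabla(e^{-\lambda\varphi}+c_0\psi_0)>0\quad\text{on }\mathcal K.$$
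By (c), and because $\psi_{N+1}$ vanishes on $\mathcal B_{2r}$, the later terms preserve this inequality.

Suppose that $\sum_{j\le i}c_j\psi_j$ has nonnegative Laplacian on $B\setminus W_i$, as is true for $i=0$. Since $\Delta\psi_{i+1}>0$ on $\overline{W_i}$, a large $c_{i+1}$ makes the Laplacian of the next partial sum nonnegative on $B\setminus W_{i+1}$. The last exceptional set is empty.

For $|x|\ge R/2$, the function $g$ is a function of $\varphi$ with negative derivative. Altogether,
$$\begin{aligned}
\Delta g&>0&&\text{on }B,\\
-x\cdot\nabla g&>0&&\text{on }\mathcal K,\\
v^0\cdot\nabla g&>0&&\text{where }|x|\ge R/2\text{ and }v^0\ne0.
\end{aligned} \tag{6}$$

Add $\kappa(x)\,\xi\cdot x$ to $g$, where $\kappa$ is a smooth cutoff equal to $1$ on $\mathcal B_{3R/4}$ and supported in the interior of $B$. For small $\xi$, the inequalities (6) persist. By Sard's theorem, we may take $-\xi$ to be a regular value of the original gradient on the interior of $B$.

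The critical points of the new $g$ in $B$ lie in $\{|x|<R/2\}\setminus\mathcal K$ by (6). They are nondegenerate, and hence finite in number.

#### 3) The planner

Choose smooth functions $\chi,\chi_0$ with values in $[0,1]$ such that

- $\chi$ is supported in $\mathcal K$, equals $1$ on $\mathcal B_r\setminus Z$, and satisfies $|\nabla\chi|=O(1/\epsilon)$;
- $\chi_0$ is independent of $k$, vanishes on $\mathcal B_{R/2}$, and equals $1$ outside $\mathcal B_{3R/4}$.

To obtain $\chi$, take the indicator of the complement of the $3\epsilon/2$-neighborhood of the needles. Mollify it at radius $\epsilon/2$ and multiply by a fixed radial cutoff. For $\tau>0$, define
$$v_d=-\chi x+\chi_0v^0+\tau(1-\chi-\chi_0)\nabla g.$$
This field equals $-x$ on $\mathcal B_r\setminus Z$, and it equals $v^0$ outside $B$.

By (6), we have $\nabla g\cdot v_d>0$ except at the zeros of $v^0$ and the critical points of $g$ in $B$. Near each of the latter, $v_d=\tau\nabla g$. Its Jacobian there has trace $\tau\Delta g>0$, so it has a positive eigenvalue. Thus P2–P4 hold.

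Property P5 holds because $B\subset\mathcal X_u$. Property P1 holds after reducing $\delta_d$ below the clearance of $B$. Lemma 1, with $f=-g$, gives $v_d\in\mathscr P$.

Choose $\tau$ last, so small that $\tau|\nabla g|\le\bar D$ on $B$ and the Jacobian of the third term has norm at most $1$. The field $v_d$ is a convex combination of vectors of norm at most $\bar D$, so $|v_d|\le\bar D$. On $B$, its Jacobian has norm $O(1/\epsilon)=O(k^{J+1})$. ∎

### D. Proof of Theorem 1

#### 1) Choice of constants

Let $V$ be given by Fact 1 for the feedback $F$. Take a closed ball $\mathcal C$ about $(0,0)$ that lies in $\mathcal D$, in the domain of $V$, and in $\{|x|<r,\ |v|<\bar v\}$. Fix $0<c<\min_{\partial\mathcal C}V$, and put
$$\mathcal U=\mathcal C\cap\{V<c/2\},\qquad \mathcal S=\mathcal C\cap\{c/2\le V\le c\}.$$

Let $K$ bound $|v|$, $|F|$ and $|\nabla V|$ on $\mathcal C$. There is $\gamma>0$ such that
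$$\nabla_xV\cdot v+\nabla_vV\cdot F\le-\gamma\quad\text{on }\mathcal S. \tag{7}$$
With $\alpha=\gamma/(2K)$, this implies
$$|F|\ge\alpha\quad\text{on }\mathcal S\cap\{|v|\le\alpha\}. \tag{8}$$

Choose $\omega>0$ so that $F$ changes by at most $\alpha/2$ between points of $\mathcal C$ at distance at most $\omega$. Put $t_0=\omega/(4K)$. Choose $\ell\le r/4$ with
$$4K\ell\le\tfrac14\min\{c,\gamma t_0\}. \tag{9}$$
This fixes the segments (4) and the separation $h$. Next choose $\delta>0$ with
$$\delta\le\min\{\ell,\alpha\},\qquad 6K\delta/\alpha<h. \tag{10}$$

Fix $J$ with $p(J+1)<J$. Given $L$, let $k$ be the largest integer with $C_1k^{J+1}\le L$. As $L\to\infty$,
$$L^pk^{-J}\longrightarrow0. \tag{11}$$
Take $v_d\in\mathscr P_L$ from Lemma 3. Applying Lemma 2 to the finitely many strips gives constants $\theta,C$ that are valid for all of $Z$.

Suppose that a solution starting in $\mathcal U$ reaches the level $V=c$. Up to the first such time, it remains in $\mathcal C$. Hence there is an interval $[t_-,t_+]$ on which it lies in $\mathcal S$ and $V$ goes from $c/2$ to $c$. We show that this is impossible for large $L$.

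On this interval, put $z=\dot v-F(x,v)$. By the two hypotheses on $u$, we have $z=0$ when $x\notin Z$, and $|z|\le L^p+K$ always.

Call $t\in[t_-,t_+]$ a *stall* if $x(t)\in Z$ and $|v(t)|\le\delta$. The stalls form a closed set.

#### 2) Intervals without stalls

Let $[t',t'']\subset[t_-,t_+]$ have length $T$ and no stall in its interior. We claim that
$$\int_{t'}^{t''}|z|\,dt\le\iota_L(1+T), \tag{12}$$
where $\iota_L\to0$ as $L\to\infty$, independently of the solution and of $u$.

Divide the interval into at most $1+T/\tau_0$ windows of length at most $\tau_0=\theta\delta/(2K)$. If $x\notin Z$ throughout the interior of a window, that window contributes nothing.

Otherwise, let $t_1$ be the infimum of the interior times with $x\in Z$, and put $v_0=v(t_1)$. By continuity, $|v_0|\ge\delta$. Let $t_2$ be the largest time in the window such that $|v-v_0|\le\theta|v_0|$ on $[t_1,t_2]$. Lemma 2 gives
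$$\int_{t_1}^{t_2}|z|\,dt\le(L^p+K)\frac{Ck^{-J}}{\delta},$$
which tends to zero by (11).

For large $L$, it follows that
$$|v(t_2)-v_0|<K\tau_0+\theta\delta/2\le\theta|v_0|.$$
Hence $t_2$ is the end of the window. Summing over the windows proves (12).

Combining (7) and (12), for large $L$ we obtain
$$V(t'')-V(t')\le-\gamma T+K\iota_L(1+T)\le-\frac{\gamma T}{2}+K\iota_L. \tag{13}$$

#### 3) Changing clusters takes time

Suppose in addition that $t'$ and $t''$ are stalls in different clusters. We claim that $T>t_0$.

Assume that $T\le t_0$. For large $L$, (12) gives $\int|z|\,dt\le\min\{\delta,\omega/2\}$. The state then stays within $2Kt_0+\omega/2=\omega$ of its value at $t'$. Thus $F$ stays within $\alpha/2$ of its value at $t'$, which has norm at least $\alpha$ by (8). Consequently,
$$2\delta\ge|v(t'')-v(t')|\ge\frac{\alpha T}{2}-\delta.$$
So $T\le6\delta/\alpha$. By (10), the robot travels at most $KT<h$, which is less than the distance between clusters. This proves the claim.

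#### 4) Summation

If there is no stall, (13) gives $c/2\le K\iota_L$, which is false for large $L$.

Otherwise, let $s_1$ be the first stall, and let $s_1'$ be the last stall in the same cluster. Let $s_2$ be the first stall after $s_1'$, and let $s_2'$ be the last stall in its cluster. Continue in this way. Each $s_i$, if later stalls exist, is well defined because the clusters are separated and the speed is bounded. No cluster is used twice, so the process ends after some number $N\le m$ of pairs.

The states at $s_i$ and $s_i'$ differ by at most $2\ell+2\delta\le4\ell$. Whatever the robot does between these times,
$$V(s_i')-V(s_i)\le4K\ell.$$
Each interval $[s_i',s_{i+1}]$ has no interior stall and has length greater than $t_0$. For large $L$, (13) gives
$$V(s_{i+1})-V(s_i')\le-\gamma t_0/4.$$
On each of $[t_-,s_1]$ and $[s_N',t_+]$, the increase of $V$ is at most $K\iota_L$. Summing and using (9),
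$$\frac c2\le4K\ell+(N-1)\Big(4K\ell-\frac{\gamma t_0}{4}\Big)+2K\iota_L\le\frac c4+2K\iota_L.$$
This is false for large $L$.

Every solution from $\mathcal U$ therefore remains in the compact set $\mathcal C$. It exists for all $t\ge0$, and its position stays in $B$. ∎

### E. Proof of Theorem 2

#### 1) Proof of Claim 1

We may assume that $p\ge0$. We first construct a planner $w\in\mathscr P$ that has target $0$ and equals $-x$ near $0$.

By P4, the Hessian of $\varphi$ at $x_d$ is positive definite. Hence $\nabla\varphi\cdot(x-x_d)>0$ on a punctured neighborhood of $x_d$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in that neighborhood and equal to $1$ near $x_d$. The field
$$\tilde w=-\chi\,(x-x_d)+(1-\chi)v^0$$
has the same zeros as $v^0$, and $\varphi$ strictly decreases along it elsewhere.

Let $\mathcal E$ be the set of undesired zeros of $v^0$. Since $n\ge2$, the open set $\mathcal X\setminus\mathcal E$ is connected. Join $x_d$ to $0$ by a polygonal path in this set. Compose the flows of compactly supported fields that are constant near its successive edges.

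This gives a diffeomorphism $H$ that is the identity outside a compact subset of $\mathcal X\setminus\mathcal E$ and equals $x\mapsto x-x_d$ near $x_d$. The pushforward $w=H_*\tilde w$ is bounded and satisfies P1–P5, with target $0$. It equals $-x$ on an open ball $B'$ about $0$. Lemma 1, with $f=\varphi\circ H^{-1}$, gives $w\in\mathscr P$.

Let $U$ be a successful local rule. Let $F$ be the restriction of $U[w]$ to $\mathcal D=B'\times\mathbb R^n$. Then $F$ satisfies the hypothesis of Theorem 1. For large $L$, let $v_d\in\mathscr P_L$ be the planner given by that theorem.

By locality, $U[v_d]$ satisfies condition 1 of Theorem 1. If $\mathcal A_U(L)\le L^p$, it also satisfies condition 2. All solutions from a neighborhood of $(0,0)$ then remain in $B$. That neighborhood has positive measure and $x_d\notin B$, which contradicts the success of $U$.

#### 2) Proof of Claim 2

The VTF is a local rule, and it is successful by [1, Theorem 2]. For $v_d\in\mathscr P_L$, $x\in B$ and $|v|\le\bar v$, (3) gives
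$$|u|\le k_d\Big(\max_{B}\beta\circ d\Big)(\bar v+\bar D)+L\bar v.\qquad ∎$$
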